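# One Hot Spot Is Enough: Optimal Mixing Times for Matching in Rideshare

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curry, Dickerson, Sankararaman, Srinivasan, Wan and Xu showed that the profit of two rideshare dispatch policies converges geometrically if some location is a hot spot. Their rate is explicit only for one policy, under uniform arrivals and with capacity at most two. Under the same hot-spot assumption, we prove that the chain mixes in $O(mc/\theta)$ rounds for all arrival rates and capacities. Here $m$ is the number of drivers, $c$ is the capacity of a location, and $\theta$ measures the traffic through hot spots. The bound holds for a class of monotone policies that contains both of theirs and the greedy policy. For this class, the resulting convergence rates of the per-round and the average profit are optimal up to absolute constants.

## 1 Introduction

Dispatch and pricing rules for shared vehicles are commonly judged by their stationary profit [4]. This is meaningful only if the fleet reaches stationarity in reasonable time. The number of fleet configurations is exponential, so convergence alone gives no such guarantee.

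Curry et al. [8] studied this question for two policies, $\mathrm{NAdap}(\alpha)$ and $\mathrm{Rand}(\phi)$. Their main theorem bounds the error in the expected profit of round $t$ by $C\beta^t$, and the error in the average over $T$ rounds by $O(1/T)$. The numbers $C$ and $\beta<1$ come from the general convergence theorem for finite chains, which leaves open whether mixing takes exponential time. The general case is difficult because the chain need not be reversible and no formula for its stationary distribution is known.

**Our contributions.** We show that the main theorem of [8] holds with
$$C=2w_{\max},\qquad \beta=\exp\big(-\Omega(\theta/(mc))\big),$$
where $w_{\max}$ is the largest profit of a ride (Theorem 1). No assumption is added. Requests that avoid the hot spots may have arbitrary probabilities, and these do not enter the bound. The theorem covers a whole class of policies, including Greedy, which [8] examined only experimentally. Next, when all trips have positive probability, we bound the error in the average profit independently of the capacity (Theorem 2). Finally, we prove lower bounds (Theorem 3). Both rates in Theorem 1 are optimal for the class. For the policies of [8] themselves, the exponent is optimal when $c=m$. It is also optimal up to a factor $O(\log m)$ when $\ln(4m)\le c\le m/12$ and $\alpha$ is fixed.

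## 2 Preliminaries

**A Markov chain model of rideshare.** We use the model of [8]. There is a grid $\mathcal U$ of $n\ge2$ locations, and $\mathcal N(u)$ is the set of neighbors of $u$. There are $m$ drivers, and each location has capacity $c$, where $1\le c\le m<cn$. The case $c=m$ models unlimited capacity. The state space is
$$\Omega=\Big\{x\in\{0,\dots,c\}^{\mathcal U}:\sum_u x_u=m\Big\}.$$
Independently in each round, a request $r=(u,v)$ with origin $u$ and destination $v$ arrives with probability $p_r$. With the remaining probability, which may be zero, nothing arrives.

Let $D(x,y)=\frac12\sum_u|x_u-y_u|$, which is at most $m$. Two states are *adjacent* if $D(x,y)=1$. We write $e_u$ for the unit vector at $u$.

**Dispatching policy.** Given the state $x$, a request $r=(u,v)$ and a fresh random seed, a policy rejects $r$ or assigns it to a location $a\in\{u\}\cup\mathcal N(u)$. If $x_a\ge1$ and $x_v<c$, the request is *served*: the state becomes $x-e_a+e_v$ and the platform earns $w_r\in[0,w_{\max}]$. Otherwise the state is unchanged.

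The *input* of a round consists of the request, if any, and the seed. An input $i$ defines an update map $F_i$. We let the policy operate on fleets of every size, so $F_i$ is defined on all of $\{0,\dots,c\}^{\mathcal U}$. The resulting chain on $\Omega$ is $(X_t)$, with transition matrix $P$.

**Mixing time and objectives.** Let $\pi^*$ be the stationary distribution. The mixing time $\tau(\epsilon)$ is the least $t$ with $\max_x\|P^t(x,\cdot)-\pi^*\|_{TV}\le\epsilon$. Let $g(x)\in[0,w_{\max}]$ be the expected profit of one round in state $x$. The two objectives of [8] are
$$W(t)=\mathbb E\,g(X_t),\qquad \mathrm{OBJ}(T)=\frac1T\sum_{t=1}^TW(t).$$
With $W^*=\pi^*g$, their worst-case errors are
$$\Delta(t)=\max_{X_0}|W(t)-W^*|,\qquad \widehat\Delta(T)=\max_{X_0}|\mathrm{OBJ}(T)-W^*|.$$

## 3 Assumptions & Related Work

**Model assumptions.** For a location $h$, put
$$\delta_h=\min_{u\ne h}\min\{p_{(u,h)},p_{(h,u)}\},\qquad \delta=\sum_h\delta_h\le1.$$
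We call $h$ a *hot spot* if $\delta_h>0$. The hot-spot assumption of [8] is exactly $\delta>0$, and we assume it throughout. For uniform arrivals, $p_r=n^{-2}$ and $\delta=1/n$.

**Related work.** When $c=m$, the chain of $\mathrm{NAdap}(\alpha)$ is a zero-range process and has a product-form stationary distribution. Hermon and Salez [10] determine the order of its Poincaré constant for doubly stochastic rates. On such balanced instances their estimates can be better than a worst-case bound like ours. With finite capacities the product form is generally lost. Bouillard, Bušić and Rovetta [6] give an exact sampler for these networks and study its running time numerically. Schulman and Sinclair [15] bound the mixing time of a different non-reversible system, symmetric exclusion with external reservoirs. Kanoria and Qian [11] prove finite-horizon profit guarantees for a policy designed for that purpose.

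**Comparison with the closest work.** The explicit bound in [8] is $\tau(\epsilon)\le n^2\ln(2m/\epsilon)$, for $\mathrm{NAdap}(\alpha)$ with uniform arrivals and $c\le2$.

The closest general result is due to Münch and Salez [14, Corollary 1]; see also Bordewich and Dyer [5]. It gives $\tau(1/4)\le160\,\mathrm{diam}^2/P_{\min}$ for a lazy chain that is non-negatively curved in the metric of its own transition graph. Here $P_{\min}$ is the smallest positive transition probability. If every trip has positive probability, that metric is $D$, and Lemma 1 below makes their result applicable to the lazy version of our chain. For uniform arrivals and fixed $\alpha$ it gives $O(m^2n^2)$, whereas Theorem 1 gives $O(mcn)$. Under the hot-spot assumption alone, the two metrics differ and $P_{\min}$ can be arbitrarily small compared with $\delta$. We know of no earlier polynomial bound in that generality.

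**Origins of the techniques.** Crandall and Tartar [7] showed that order-preserving conservative maps are non-expansive. Steering two copies together and paying in relative entropy is the idea behind coupling by change of measure [2] and shifted divergences [9, 1]. Bounding gradients by a variance is standard for Markov semigroups [3]. Our additions are a way to steer using only hot-spot requests, an argument that removes laziness, and the lower-bound instances.

## 4 Dispatching Policies

The three policies of [8] handle a request with origin $u$ as follows.

- $\mathrm{NAdap}(\alpha)$, for $0<\alpha\le1$, tries $u$ with probability $\alpha$ and each neighbor with probability $(1-\alpha)/4$. It rejects with any remaining probability.
- $\mathrm{Rand}(\phi)$ uses $u$ if it has a driver, and otherwise the first occupied neighbor in the order $\phi$.
- Greedy does the same, but orders the neighbors by decreasing number of drivers. We break ties in a fixed order.

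**Definition 1.** A policy is *monotone* if $x\le y$ implies $F_i(x)\le F_i(y)$ for every input $i$, in the coordinatewise order. It is *$\alpha$-local* if there is a set of *local seeds*, of probability at least $\alpha$, with the following property. Under a local seed, every request between a hot spot and another location is assigned to its origin whenever the origin has a driver.

**Theorem 1 (Main Convergence Theorem).** *Consider a monotone $\alpha$-local policy with $\alpha>0$, and put*
$$\theta=\alpha\delta,\qquad t_0=1.5\cdot10^5\,\frac{mc}{\theta}.$$
*The chain has a unique stationary distribution, and $\max_x\|P^t(x,\cdot)-\pi^*\|_{TV}\le2\cdot2^{-t/t_0}$. Moreover, for all $t,T\ge1$,*
$$\Delta(t)\le2w_{\max}\,2^{-t/t_0},\qquad \widehat\Delta(T)\le\frac{2w_{\max}t_0}{T}.$$

We have not optimized the numerical constant. The next lemma, proved in Appendix B, shows that the theorem applies to the three policies above.

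**Lemma 1.** *$\mathrm{NAdap}(\alpha)$ is monotone and $\alpha$-local. $\mathrm{Rand}(\phi)$ and Greedy are monotone and $1$-local. Every monotone policy satisfies $D(F_i(x),F_i(y))\le D(x,y)$ for all $x,y\in\Omega$ and all inputs $i$.*

For $\mathrm{Rand}(\phi)$ and Greedy we always take $\alpha=1$.

### 4.1 Proof of Theorem 1

We first bring two copies of the chain within distance one of each other, changing their laws only slightly. We then show that adjacent initial states become hard to distinguish. Throughout,
$$\eta=\frac1{12},\qquad L=\Big\lceil\frac{28\,mc}{\theta\eta^3}\Big\rceil,$$
so that $3L\le t_0$.

**Steering two copies together.** A request $(u,v)$ with $u\ne v$ is *feasible* at $x$ if $x_u\ge1$ and $x_v<c$. *Executing* it produces $x-e_u+e_v$.

**Lemma 2.** *Let $h\in\mathcal U$, and let $x,y\in\Omega$ have $j=D(x,y)\ge1$. Suppose that $j\ge2$ or $x_h=y_h$. Then there are at least $j/c$ pairs of requests $(r_l,r'_l)$, all having $h$ as an endpoint, such that:*

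1. *the $r_l$ are distinct and feasible at $x$, and the $r_l'$ are distinct and feasible at $y$;*
2. *executing $r_l$ at $x$ and $r_l'$ at $y$ gives states at distance at most $j-1$.*

*Proof.* By symmetry assume $x_h\le y_h$. The set $A=\{u:x_u>y_u\}$ does not contain $h$. Its total excess is $j$, so $|A|\ge j/c$.

Suppose $x_h=y_h$. Then $B=\{u:y_u>x_u\}$ also avoids $h$ and has at least $j/c$ elements. Match $\min(|A|,|B|)$ elements of $A$ with elements of $B$. For a matched pair $(a,b)$, use $((a,h),(b,h))$ if $x_h<c$, and $((h,b),(h,a))$ if $x_h=c$. The discrepancies at $a$ and $b$ each fall by one, and the states still agree at $h$.

Suppose $x_h<y_h$, so that $j\ge2$. Let $a\mapsto a'$ be a cyclic permutation of $A$, and use the pairs $((a,h),(h,a'))$. They are feasible because $x_a\ge1$, $x_h<c$, $y_h\ge1$ and $y_{a'}<c$. The total discrepancy on $A$ falls by two. This holds also when $a'=a$, since then $x_a-y_a=j\ge2$. The discrepancy at $h$ becomes $|y_h-x_h-2|\le y_h-x_h$. ∎

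**Lemma 3.** *For any $x,y\in\Omega$ there is a random pair $(X,Y)$ with $\Pr[D(X,Y)\ge2]\le\eta$ whose marginals are within total variation distance $\eta$ of $P^L(x,\cdot)$ and $P^L(y,\cdot)$, respectively.*

*Proof.* For two states at distance $j\ge2$, define a *merging step* as follows. Choose $h$ with probability $\delta_h/\delta$, choose one of the pairs of Lemma 2 uniformly, and draw a seed conditioned on being local. Give each copy its request together with this seed. The distance falls by at least one.

Let $p$ be the law of an ordinary input, and let $\mu$ be the law of the input that one copy receives in a merging step. The request $(u,v)$ can be chosen only if $h\in\{u,v\}$. Its probability is therefore at most
$$\frac{\delta_u+\delta_v}{\delta}\cdot\frac cj\le\frac{2c\,p_{(u,v)}}{\delta j}.$$
Conditioning the seed costs a factor of at most $1/\alpha$. Hence
$$\mu\le\frac{2c}{\theta j}\,p.\tag{1}$$

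Run two copies from $x$ and $y$ for $L$ rounds, and let $(X,Y)$ be their final states. When their distance is $j\ge2$, make a merging step with probability
$$\lambda_j=\frac{\eta^2\theta}{2c}\sqrt{\frac jm}\le1.$$
In all other cases, give both copies the same input, drawn from $p$. By Lemma 1 the distance never increases. So the expected number of rounds begun at distance $j\ge2$ is at most $1/\lambda_j$. Since $\sum_{j\le m}j^{-1/2}\le2\sqrt m$, Markov's inequality gives
$$\Pr[D(X,Y)\ge2]\le\frac1L\sum_{j=2}^m\frac1{\lambda_j}\le\frac{4mc}{\eta^2\theta L}\le\eta.$$

Now fix one copy and condition on the past of both. If the distance is at most one, the next input of this copy has law $p$. If it is $j\ge2$, the law is $q=(1-\lambda_j)p+\lambda_j\mu$, and (1) gives
$$\mathrm{KL}(q\|p)\le\chi^2(q\|p)=\lambda_j^2\chi^2(\mu\|p)\le\frac{2c\lambda_j^2}{\theta j}.$$
By convexity, conditioning only on this copy's own inputs cannot increase the expected divergence. By the chain rule, the law of its whole input sequence has relative entropy at most
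$$\sum_{j=2}^m\frac1{\lambda_j}\cdot\frac{2c\lambda_j^2}{\theta j}=\sum_{j=2}^m\frac{\eta^2}{\sqrt{jm}}\le2\eta^2$$
with respect to $p^{\otimes L}$. Pinsker's inequality bounds the total variation distance by $\eta$. The final state is a function of the input sequence, so it obeys the same bound. ∎

**Comparing adjacent states.** Fix $f:\Omega\to[0,1]$ and put $f_t=P^tf$. For $t\ge1$ define $\rho_t\ge0$ by
$$\rho_t(x)^2=\frac3\theta\sum_zP(x,z)\big(f_{t-1}(z)-f_t(x)\big)^2.$$
For any horizon $H$ and any initial state, $(f_{H-s}(X_s))_{0\le s\le H}$ is a martingale. Its increments are orthogonal, so
$$\sum_{s=0}^{H-1}\mathbb E\,\rho_{H-s}(X_s)^2=\frac3\theta\operatorname{Var}f(X_H)\le\frac3{4\theta}.\tag{2}$$
Let $h^*$ be a location that maximizes $\delta_h$.

**Lemma 4.** *If $D(x,y)\le1$ and $t\ge1$, then*
$$|f_t(x)-f_t(y)|\le\rho_t(x)+\rho_t(y)+\|f_t-f_{t-1}\|_\infty.$$
*If also $x_{h^*}=y_{h^*}$, the last term can be omitted.*

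*Proof.* Assume $x\ne y$, and write $y=x-e_a+e_b$. For each hot spot $h\notin\{a,b\}$, Lemma 2 gives a state that both $x$ and $y$ reach in one round with probability at least $\alpha\delta_h$. Outside $\{a,b\}$, this state differs from $x$ exactly at $h$. These states are therefore distinct, and
$$\sum_z\min\{P(x,z),P(y,z)\}\ge\alpha(\delta-\delta_a-\delta_b).$$

Suppose $\delta-\delta_a-\delta_b\ge\delta/3$. This always holds when $h^*\notin\{a,b\}$, because then $\delta-\delta_a-\delta_b\ge\delta_{h^*}\ge(\delta_a+\delta_b)/2$. Normalizing the minimum gives a distribution $\nu$ with $\nu\le\frac3\theta P(x,\cdot)$ and $\nu\le\frac3\theta P(y,\cdot)$. By Jensen's inequality, $|\nu f_{t-1}-f_t(x)|\le\rho_t(x)$, and likewise for $y$. Thus $|f_t(x)-f_t(y)|\le\rho_t(x)+\rho_t(y)$.

Otherwise $\max(\delta_a,\delta_b)>\delta/3$, and the request $(a,b)$ shows that $P(x,y)\ge\theta/3$. Then $|f_t(x)-f_{t-1}(y)|\le\rho_t(x)$, and the claim follows. ∎

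The term $\|f_t-f_{t-1}\|_\infty$ reflects a parity obstruction: the number of drivers at $h^*$ might change by exactly one in every round. The next proof uses the fact that this cannot go on for long.

**Lemma 5.** *For every $t\ge L$, we have $\|f_{t+1}-f_t\|_\infty\le2\eta$.*

*Proof.* Since $P$ does not increase the supremum norm, it suffices to take $t=L$. Start the chain at any state $x$. Call round $s\ge1$ *flat* if $X_s$ and $X_{s-1}$ agree at $h^*$, and let $S_1<S_2<\cdots$ be the flat rounds.

Put $\zeta_s=1$ if round $s$ brings a request with destination $h^*$, and $\zeta_s=-1$ otherwise. These variables are i.i.d. In a round that is not flat, the number of drivers at $h^*$ changes by exactly $\zeta_s$. That number stays in $\{0,\dots,c\}$. Hence, from any stopping time, a flat round occurs by the time the sum of the subsequent $\zeta_s$ reaches $\pm(c+1)$. By Fact 2 in Appendix A,
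$$\mathbb E S_J\le J(c+1)^2\le4c^2J\qquad\text{for all }J\ge1.\tag{3}$$

Consider the martingale $Z_s=f_{L+1-s}(X_s)-f_{L-s}(X_s)$ for $0\le s\le L$. It satisfies $|Z_s|\le1$. In a flat round, the second part of Lemma 4 applies to $X_s$ and $X_{s-1}$ and gives
$$|Z_s|\le\rho_{L+1-s}(X_s)+\rho_{L+1-s}(X_{s-1})+|f_{L+1-s}(X_{s-1})-f_{L-s}(X_s)|.$$
Square and sum over the flat rounds. The first two terms are controlled by (2), with $H=L+1$ and $H=L$. The third is an increment of a martingale whose total variance is at most $1/4$. Therefore
$$\mathbb E\sum_{j:\,S_j\le L}Z_{S_j}^2\le3\Big(\frac3{4\theta}+\frac3{4\theta}+\frac14\Big)\le\frac6\theta.\tag{4}$$

Optional stopping gives $|Z_0|\le\mathbb E[|Z_{S_j}|;S_j\le L]+\Pr[S_j>L]$ for each $j$. Average this over $j\le J$, where $J=\lceil6/(\theta\eta^2)\rceil\le7/(\theta\eta^2)$. By Cauchy–Schwarz, (3), (4) and $c\le m$,
$$|f_{L+1}(x)-f_L(x)|=|Z_0|\le\sqrt{\frac6{\theta J}}+\frac{4c^2J}{L}\le2\eta.\qquad∎$$

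**Lemma 6.** *If $D(x,y)\le1$, then $|f_{2L}(x)-f_{2L}(y)|\le3\eta$.*

*Proof.* Run copies $(X_s)$ and $(Y_s)$ from $x$ and $y$ with the same inputs. By Lemma 1 they stay within distance one. For each $0\le s<L$, Lemmas 4 and 5 give
$$|f_{2L}(x)-f_{2L}(y)|=\big|\mathbb E[f_{2L-s}(X_s)-f_{2L-s}(Y_s)]\big|\le\mathbb E\rho_{2L-s}(X_s)+\mathbb E\rho_{2L-s}(Y_s)+2\eta.$$
Average over $s$. By Cauchy–Schwarz and (2), the result is at most $\sqrt{3/(\theta L)}+2\eta\le3\eta$. ∎

*Proof of Theorem 1.* For arbitrary $x,y\in\Omega$, take $(X,Y)$ from Lemma 3. By Lemma 6,
$$|f_{3L}(x)-f_{3L}(y)|\le2\eta+\mathbb E|f_{2L}(X)-f_{2L}(Y)|\le2\eta+\eta+3\eta=\tfrac12.$$
Since $f$ was arbitrary, any two rows of $P^{3L}$ are within total variation distance $1/2$. By Fact 1, $\pi^*$ is unique and
$$\max_x\|P^t(x,\cdot)-\pi^*\|_{TV}\le2^{-\lfloor t/(3L)\rfloor}\le2\cdot2^{-t/t_0}.$$
As $0\le g\le w_{\max}$, we get $\Delta(t)\le w_{\max}2^{-\lfloor t/(3L)\rfloor}$. Summing over $t$ gives $T\widehat\Delta(T)\le6Lw_{\max}\le2t_0w_{\max}$. ∎

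### 4.2 A Special Case: All Trips Are Requested

Let $p_{\min}=\min_{u\ne v}p_{(u,v)}$ and $p_{\max}=\max_rp_r$. When $p_{\min}>0$, the capacity can be removed from the bound on the average profit.

**Theorem 2 (Capacity-free rate).** *If $p_{\min}>0$, then $\mathrm{NAdap}(\alpha)$, $\mathrm{Rand}(\phi)$ and Greedy satisfy*
$$\widehat\Delta(T)\le\frac{6nm\,w_{\max}}{\alpha T}\cdot\frac{p_{\max}}{p_{\min}}.$$

For uniform arrivals and $c\le2$, Theorem 3 of [8] gives $4m\sum_rw_r/T$. If the profits are of comparable size and $\alpha$ is fixed, Theorem 2 improves this by a factor of order $n$, and it holds for every $c$.

*Proof.* Let $y=x-e_a+e_b$ be adjacent to $x$. Suppose that some input, with request $(u,v)$, is served at $x$ but not at $y$. There are two possibilities.

- *The destination is full in $y$.* Then $v=b$. The request $(a,b)$, assigned to its origin, takes $x$ to $y$ and leaves $y$ unchanged.
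- *The policy finds no driver in $y$.* Then the driver used in $x$ is at $a$, so $y_a=0$ and $u\in\{a\}\cup\mathcal N(a)$. For $\mathrm{NAdap}(\alpha)$, the request $(a,b)$ assigned to its origin again takes $x$ to $y$ and fixes $y$. For the other two policies, all of $\{u\}\cup\mathcal N(u)$ is empty in $y$. So $u\ne b$, and the request $(u,b)$ has the same effect.

At most $n+5n$ request types fall under these cases. The argument is symmetric in $x$ and $y$, so $|g(x)-g(y)|\le6np_{\max}w_{\max}$. Moreover, if $g(x)\ne g(y)$, a common input merges the two states with probability at least $\alpha p_{\min}$.

Run copies from $x$ and $y$ with common inputs. They stay adjacent until they merge. The expected number of rounds in which their values of $g$ differ is thus at most $1/(\alpha p_{\min})$, and
$$\sum_{t\ge0}|P^tg(x)-P^tg(y)|\le\frac{6np_{\max}w_{\max}}{\alpha p_{\min}}.$$
Any two states are joined by at most $m$ steps between adjacent states. Sum along such a path, average its endpoint over $\pi^*$, and divide by $T$. ∎

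### 4.3 A Lower Bound on Convergence Rates

Call an instance *$(C,\beta)$-slow* if $w_{\max}=1$ and, for all $t,T\ge1$,
$$\Delta(t)\ge C\beta^t,\qquad\widehat\Delta(T)\ge\frac CT\sum_{s=1}^T\beta^s.$$

**Theorem 3 (Lower bounds).**

*(a) Let $c\ge2$ and $m\ge12c$. For every sufficiently small $\delta>0$, some monotone $1$-local policy has a $(1/65,\beta)$-slow instance with $\beta\ge1-3000\,\theta/(mc)$.*

*(b) Let $m\ge12c$ and $\Lambda=(4m)^{1/c}-1$. For every sufficiently small $\delta>0$, each of $\mathrm{NAdap}(\alpha)$, $\mathrm{Rand}(\phi)$ and Greedy has a $(C,\beta)$-slow instance with $C>0$ and $\beta\ge1-3000\,\delta\Lambda/m$.*

*(c) Let $c=m$ and $0<\delta<1$. Each of these three policies has a $(C,\beta)$-slow instance with $C>0$ and $\beta\ge1-5\theta/m^2$.*

The threshold for $\delta$ may depend on $m$, $c$ and the policy, and $C$ may depend on the instance. Part (a) matches both bounds of Theorem 1, since it gives $\liminf_T T\widehat\Delta(T)=\Omega(mc/\theta)$. In part (b), $\Lambda\le2\ln(4m)/c$ whenever $c\ge\ln(4m)$.

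*Proof.* Suppose $\xi P=\beta\xi$ with $\xi\neq0$ and $0<\beta<1$. Then $\xi$ has total mass zero, so $\xi(P^tg-W^*)=\beta^t\xi g$. An instance with $w_{\max}=1$ is therefore $(C,\beta)$-slow with
$$C=|\xi g|/\|\xi\|_1.\tag{5}$$

**Part (c).** Take two locations $u,h$ with $p_{(u,h)}=p_{(h,u)}=\delta/2$. Give $(u,h)$ profit one and all other requests profit zero. Then $j=x_u$ is a random walk on $\{0,\dots,m\}$ that makes each available step with probability $\theta/2$. It has the left eigenvector $\xi(j)=\cos\frac{\pi(2j+1)}{2m+2}$, with eigenvalue
$$\beta=1-\theta\Big(1-\cos\frac\pi{m+1}\Big)\ge1-\frac{5\theta}{m^2}.$$
Here $g(j)=\frac\theta2\mathbf 1(j\ge1)+\frac{\delta(1-\alpha)}8\mathbf 1(0<j<m)$. Since $\xi(m-j)=-\xi(j)$, we get $\xi g=-\theta\xi(0)/2\ne0$.

**The instance for (a) and (b).** We build two districts that exchange drivers only through a hot spot that is almost always full. The number of drivers in one district will behave like a random walk with almost no drift.

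Put $k=\lceil m/(c-1)\rceil\le3m/c$ in (a), and $k=1+\lceil m\Lambda\rceil\le3m\Lambda$ in (b). The grid is a single row with $h$ at its center. On each side, moving outward, there are a *gate*, a *buffer*, a *collector*, and then $k$ blocks of three cells. The middle cell of each block is a *depot*. The *senders* are the collectors and all cells in blocks. For $\mathrm{NAdap}(1)$, the buffers are senders too.

The following *frequent* requests all have the same fixed probability, chosen so that their total is $1/4$:

- **(F1)** every $(u,v)$ where $u$ is a sender and $v\ne u$ is a depot or the gate on the same side;
- **(F2)** the two requests from the gates to $h$. For $\mathrm{NAdap}(\alpha)$ with $\alpha<1$, we use the single request $(h,h)$ instead.

Finally, add $\delta$ to $p_{(u,h)}$ and $p_{(h,u)}$ for every $u\ne h$. The only hot spot is $h$, and $\delta_h=\delta$.

In (b), the request from $h$ to the right gate has profit one and all others have profit zero.

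In (a), start from $\mathrm{NAdap}(1)$ and its instance, and make two changes. First, the policy rejects an (F1) request to a depot that holds at least $c-1$ drivers. Second, fix a left depot $u_0$ and add the request $(u_0,u_0)$ with probability $1/2$. This request has profit one and all others have profit zero. The policy assigns it to $u_0$ with probability $x_{u_0}/c$ and otherwise rejects it, so it never changes the state. The policy is $1$-local, and it is monotone by the proof of Lemma 1.

Write $P=P_0+\delta Q$, where $P_0$ and $Q$ do not depend on $\delta$. Put $M=m-c$ and $I=\{c,\dots,M-c\}$. Let $c'=c-1$ in (a) and $c'=c$ in (b), so that $kc'\ge m$. The following lemma is proved in Appendix B.

**Lemma 7.** *The recurrent classes of $P_0$ are aperiodic and can be labeled $\mathcal C_0,\dots,\mathcal C_M$. The class $\mathcal C_a$ consists of the states in which:*

- *$h$ is full, the left side has $a$ drivers, and the right side has $M-a$;*
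- *each gate holds as many of its side's drivers as it can;*
- *the remaining drivers are at depots, with at most $c'$ at each.*

*The stationary law $\nu_a$ on $\mathcal C_a$ is uniform. Let $A(y,b)$ be the probability that $P_0$, started at $y$, is absorbed in $\mathcal C_b$. Then*
$$\bar Q(a,b)=\sum_{x,y}\nu_a(x)Q(x,y)A(y,b)$$
*generates an irreducible birth–death chain with spectral gap $\gamma\le960k/m^2$. In case (a), its stationary law $\bar\pi$ is constant on $I$.*

Let $\psi$ be a strictly increasing eigenfunction of $\bar Q$ with eigenvalue $-\gamma$ (Fact 3). The limit $\Pi=\lim_tP_0^t$ is given by $\Pi(y,\cdot)=\sum_bA(y,b)\nu_b$. Hence $\bar Q$ is the matrix of $\Pi Q\Pi$ on the range of $\Pi$, in the basis $A(\cdot,b)$. By Fact 4, as $\delta\to0$, the matrix $P$ has a real eigenvalue $\beta=1-\delta\gamma+o(\delta)$ with a left eigenvector converging to
$$\xi_0=\sum_a\bar\pi(a)\psi(a)\nu_a.$$
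We have $\gamma\le2880/(mc)$ in (a) and $\gamma\le2880\Lambda/m$ in (b). This gives the claimed bounds on $\beta$, and it remains to evaluate (5). For $\mathrm{NAdap}(\alpha)$, and in case (a), the dynamics are mirror symmetric. In those cases $\bar\pi(M-a)=\bar\pi(a)$ and $\psi(M-a)=-\psi(a)$.

**Part (b).** Here $g=\delta g_1$, with $g_1$ independent of $\delta$. The number $\nu_ag_1$ is zero for $a\le M-c$ and positive for $a>M-c$. For $\mathrm{NAdap}(\alpha)$, symmetry gives $\psi(a)>0$ on the latter range, so $\xi_0g_1>0$. For the other two policies, $\nu_ag_1=\mathbf 1(a>M-c)$. This has positive covariance with the strictly increasing, mean-zero function $\psi$, so again $\xi_0g_1>0$. Thus $C>0$ for small $\delta$.

**Part (a).** Here $g$ does not depend on $\delta$, and $\nu_ag=(a-c)_+/(2kc)$. Using symmetry and $kc\le3m$,
$$\xi_0g=\sum_{a>M/2}\bar\pi(a)\psi(a)(\nu_ag-\nu_{M-a}g)\ge\frac1{6m}\sum_{a>M/2}\bar\pi(a)\psi(a)\Big(a-\frac M2\Big).$$
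Since $\bar\pi$ is constant on $I$, the mean of $a-M/2$ given $a>M/2$ is at least $(M/2-c)/2\ge3m/16$. The increasing functions $\psi(a)$ and $a-M/2$ are nonnegatively correlated under this conditional law. Hence
$$\xi_0g\ge\frac1{6m}\cdot\frac{3m}{16}\cdot\frac{\|\xi_0\|_1}2=\frac{\|\xi_0\|_1}{64},$$
and $C\ge1/65$ for small $\delta$. ∎

## 5 Conclusions & Future Research

The hot-spot assumption, which [8] used to obtain convergence, already forces mixing in $O(mc/\theta)$ rounds. This order is optimal for monotone local policies.

Some questions remain open for the three named policies. When $c\le m/12$ and $\alpha$ is fixed, our upper and lower bounds on the exponent differ by a factor of order $c((4m)^{1/c}-1)$. This is logarithmic for $c\ge\ln(4m)$ but polynomial for constant $c$. We also do not know whether their average profit satisfies a capacity-free bound, as in Theorem 2, under the hot-spot assumption alone. Finally, the constant in Theorem 1 would have to be reduced considerably before the bound is useful numerically.

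## Appendix A. Primers on Markov Chains

**Fact 1** ([13, Chapter 4]). For a finite chain, $\bar d(t)=\max_{x,y}\|P^t(x,\cdot)-P^t(y,\cdot)\|_{TV}$ satisfies $\bar d(s+t)\le\bar d(s)\bar d(t)$. Also, $\|P^t(x,\cdot)-\pi\|_{TV}\le\bar d(t)$ for every stationary distribution $\pi$.

**Fact 2** (gambler's ruin). A walk from $0$ with i.i.d. $\pm1$ steps reaches $\pm b$ in expected time at most $b^2$. Indeed, if the mean step is $\tanh z$ with $z\ne0$, the expected time is $b\tanh(bz)/\tanh z\le b^2$. It is $b^2$ for mean zero and $b$ for deterministic steps.

**Fact 3.** The generator of a finite irreducible birth–death chain is reversible and has simple real eigenvalues. The eigenfunction belonging to the spectral gap is strictly monotone. For the last claim, the generator acts on increments by a tridiagonal matrix with positive off-diagonal entries, and Perron–Frobenius applies.

**Fact 4** ([12, Chapter II, §2.3]). Let $P_0$ and $Q$ be real matrices, and let $1$ be a semisimple eigenvalue of $P_0$ with eigenprojection $\Pi$. Let $\kappa$ be a simple real eigenvalue of $\Pi Q\Pi$ on the range of $\Pi$. For small $\delta>0$, the matrix $P_0+\delta Q$ has a simple real eigenvalue $1+\delta\kappa+o(\delta)$. Its eigenprojection converges to that of $\kappa$.

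## Appendix B. Missing Proofs in Main Sections

**Proof of Lemma 1.** Locality is immediate from the definitions. For monotonicity, fix an input with destination $v$ and update map $F$. We allow the request to be rejected whenever $x_v\ge\ell$, for any fixed $\ell\le c$. This also covers the policy of Theorem 3(a).

Let $\mathrm{pick}(x)$ be the occupied location that the policy selects, or $\emptyset$ if it finds none. All three policies satisfy $\mathrm{pick}(x+e_a)\in\{\mathrm{pick}(x),a\}$. It suffices to compare $x$ with $y=x+e_a$. Note that always $F(x)\le x+e_v$.

- If $x_v\ge\ell$, neither state changes.
- If $x_v<\ell\le y_v$, then $a=v$ and $F(y)=x+e_v\ge F(x)$.
- If $y_v<\ell$ and the picks agree, then $F(y)=F(x)+e_a$.
- If $y_v<\ell$ and $\mathrm{pick}(y)=a$, then $F(y)=x+e_v\ge F(x)$.

For the last claim we follow [7]. The coordinatewise minimum $x\wedge y$ has $m-D(x,y)$ drivers, and so does $F(x\wedge y)$. By monotonicity, $F(x\wedge y)\le F(x)\wedge F(y)$. Hence $D(F(x),F(y))\le D(x,y)$. ∎

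**Proof of Lemma 7.** Call a cell a *spacer* if it is not $h$, a gate or a depot.

*Recurrent classes.* Under $P_0$, spacers never gain drivers. If a spacer is occupied, some depot on its side has fewer than $c'$ drivers, because $kc'\ge m$. An occupied spacer that is a sender can send a driver there. If the only occupied spacers are buffers that are not senders, a request from the adjacent collector can do so. Thus all spacers are empty in recurrent states.

The cell $h$ never loses drivers and can be filled through the gates, so it is full in recurrent states. Once it is full, the totals on the two sides are fixed. The gates then never lose drivers and can be filled from the depots. Any excess over $c'$ at a depot can be removed and is never created.

With the spacers empty, a request from a block can be served only from that block's depot. Hence all allowed moves between two depots on the same side have equal probability. These moves connect $\mathcal C_a$, so $\mathcal C_a$ is a recurrent class with uniform stationary law. Rounds without a request make it aperiodic.

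*Rates of $\bar Q$.* In $\mathcal C_a$, requests to $h$ are rejected. A served request from $h$ creates at most one vacancy at $h$, which (F2) later fills. So $a$ changes by at most one.

Let $0<a<M$. Both gates are then occupied, and they remain so until the vacancy is filled. Each is therefore equally likely to fill it. Under $\mathrm{NAdap}(\alpha)$, a request from $h$ may also be served directly from either gate, with probability $(1-\alpha)/4$ each. So a request from $h$ to a non-full cell on the left raises $a$ with probability $\alpha/2+(1-\alpha)/4$. Let $R(a)$ be the expected number of non-full cells on the left under $\nu_a$. We obtain
$$\bar Q(a,a+1)=\frac{1+\alpha}4R(a),\qquad\bar Q(a,a-1)=\frac{1+\alpha}4R(M-a).$$
The rates $\bar Q(0,1)$ and $\bar Q(M,M-1)$ are also positive, because the occupied gate can fill the vacancy at once. Thus $\bar Q$ is irreducible.

*The law $\bar\pi$ on $I$.* For $a\in I$ we have $R(a)=3k+2-kq_a$, where $q_a$ is the probability that a given left depot is full. In case (a), $q_a=0$, and detailed balance makes $\bar\pi$ constant on $I$.

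In case (b), put $z=m/(m+k-1)$, so that $z^c\le1/(4m)$ and $kz\le m$. Consider a uniformly random vector of $k$ nonnegative integers with sum $j=a-c\le m$. For $i\le j$, a given entry is at least $i$ with probability
$$\prod_{l=0}^{i-1}\frac{j-l}{j-l+k-1}\le z^i.$$
For $i>j$ this probability is zero. So some entry exceeds $c$ with probability at most $kz^{c+1}\le1/4$. Conditioning on the complement gives the law of the left depots under $\nu_a$. Hence $q_a\le\frac43z^c\le1/(3m)$, and
$$1-\frac1{9m}\le\frac{R(a)}{3k+2}\le1\qquad(a\in I).$$
By detailed balance, $\max_I\bar\pi/\min_I\bar\pi\le(1-\frac1{9m})^{-m}\le2$.

*The gap.* Let $\ell=\lfloor(m-3c)/4\rfloor\ge m/8$. Consider the two tent functions of height $\ell$ and slope $\pm1$ on $[c,c+2\ell]$ and $[c+2\ell,c+4\ell]$. Both are supported in $I$. Each has Dirichlet form at most $\ell(3k+2)\max_I\bar\pi$ and squared norm at least $\frac23\ell^3\min_I\bar\pi$. Its Rayleigh quotient is therefore at most
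$$\frac{3(3k+2)}{\ell^2}\le\frac{960k}{m^2}.$$
The two functions have disjoint supports and vary on disjoint sets of edges. So every nonzero linear combination obeys the same bound. One such combination has mean zero, which proves the bound on $\gamma$. ∎
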